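# From Average Reward to Per-State Thresholds: Minimax-Optimal Satisficing in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of *satisficing* in an unknown communicating Markov decision process (MDP), where any policy with average reward at least a given level is acceptable. The existing constant-regret guarantee depends on the hitting times of the worst policy and requires the level to lie strictly below the optimum. We remove both restrictions with a thresholding reformulation, which folds the transitions into one scalar index per state and action.

With $S$ states, $A$ actions and diameter $D$, the expected satisficing regret over an infinite horizon is $\tilde O(DSA/\Delta+DS^2A(D+S))$. Depending on the threshold used, $\Delta$ is either the margin above the level or the gap below it. In particular, knowing only the optimal average reward makes the ordinary expected regret bounded. We prove that the leading term is minimax optimal up to logarithms, and that no single learner enjoys both guarantees.

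## 1 Introduction

A learner that seeks an optimal policy can never stop exploring, and its expected regret generally grows at least logarithmically (Burnetas and Katehakis, 1997). Many control tasks only ask that a service level $\sigma$ be met. In multi-armed bandits, this *satisficing* objective admits regret that is bounded for all time (Michel et al., 2023). The best constant is known up to logarithms (Feng et al., 2025), and regret remains bounded when $\sigma$ equals the optimal mean (Garivier et al., 2019).

Much less is known for MDPs. Hajiabolhassan and Ortner (2023) proved that satisficing regret is bounded in communicating MDPs when $\sigma$ is strictly below the optimal average reward $\rho^*$. Their constant involves the margin above $\sigma$, the gap below $\sigma$, and hitting times under the least favourable policy. These hitting times are not bounded by any function of $S$, $A$ and $D$. Two questions remain: *what is the optimal constant, and is bounded regret possible when $\sigma=\rho^*$?*

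We approach them through an idea that Xu et al. (2025) developed for finite-horizon restless bandits. They compress the transitions into a scalar reward and ask, state by state, whether a threshold is cleared. Their scalar looks one step ahead, and they prove that this loses nothing for homogeneous two-state agents. With a learned potential as the look-ahead, the same idea applies to every communicating MDP. The paper makes four contributions:

- **An Anchored Reformulation**: every communicating MDP has a near-optimal policy that clears a threshold in each state *and* returns quickly to one state (Theorem 3.1).
- **Optimal Satisficing Regret**: with margin $\Delta_+=\rho^*-\sigma>0$, the leading term is $\tilde O(DSA/\Delta_+)$. Neither the gap below $\sigma$ nor the mixing of individual policies enters (Theorem 4.2).
- **Bounded Regret from the Optimal Gain**: for every $\sigma\le\rho^*$, the leading term is $\tilde O(DSA/\Delta_-)$, where $\Delta_-$ is the gap below $\sigma$. At $\sigma=\rho^*$ this also bounds the ordinary regret (Theorem 4.3).
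- **Matching Lower Bounds**: both leading terms are necessary (Theorem 5.1), and the two guarantees cannot be combined (Proposition 5.2).

### 1.1 Additional Related Work

**Satisficing Bandits.** Bubeck et al. (2013) obtain bounded regret from the optimal mean and a bound on the gap. Feng et al. (2025) alternate between searching for a candidate and testing it, and we borrow this outer loop. Recent extensions cover knapsacks (Feng et al., 2026) and nonstationarity (Zhang et al., 2026). Treating policies as arms does not solve our problem, because a policy's average reward may take arbitrarily long to become visible (Sec. 2.3).

**Average-Reward MDPs.** UCRL2 has regret $\tilde O(DS\sqrt{AT})$, against a lower bound of $\Omega(\sqrt{DSAT})$ (Jaksch et al., 2010). Zhang and Ji (2019) and Boone and Zhang (2024) close this gap. Those bounds grow with $T$. Constant bounds that hold with probability $1-\delta$, as in Papini et al. (2021), do not give bounded expected regret.

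**Techniques.** Our index is a potential-shaped reward (Ng et al., 1999). The use of squared potentials is a pointwise form of the total-variance argument of Lattimore and Hutter (2012). Splitting the estimation error around the optimal value function follows Azar et al. (2017). Optimistic navigation and diameter estimation appear in Tarbouriech et al. (2021). The final test is a test of power one (Robbins, 1970).

## 2 Satisficing in MDPs and Its Reformulation

Secs. 2.1 and 2.2 define the model and the regret. Sec. 2.3 explains why observed rewards do not control this regret, and Sec. 2.4 gives the reformulation.

### 2.1 Average-Reward MDPs

There are $S\ge2$ states and $A\ge2$ actions. Playing $a_t$ in $s_t$ yields a reward $R_t\in[0,1]$ with mean $r(s_t,a_t)$ and a next state drawn from $P_{s_t,a_t}$. Their joint law depends only on $(s_t,a_t)$. There are no resets.

The *diameter* $D<\infty$ is the maximum, over ordered pairs of distinct states, of the least expected time to go from one to the other. A *policy* is a map from states to actions. Its *gain* $\rho^\pi$ is its long-run average reward from the worst initial state, and $\rho^*=\max_\pi\rho^\pi$.

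For a function $f$ on states, write $\operatorname{sp}f=\max f-\min f$ and
$$\partial f(s,a)=P_{s,a}f-f(s).$$
There are a function $h^*$ and a policy $\pi^*$ such that
$$\Gamma:=\rho^*-r-\partial h^*\ge0,\qquad \Gamma(s,\pi^*(s))=0\ \text{ for all }s \tag{1}$$
(Puterman, 1994). Since $r\ge0$, we have $\partial h^*\le\rho^*$. Summing along fastest routes gives $\operatorname{sp}h^*\le\rho^*D$. We normalize so that $0\le h^*\le D$.

### 2.2 Satisficing Regret

The learner knows only $S$, $A$ and a level $\sigma\in[0,1]$. At time $t$ it selects a policy $\pi_t$ and plays $\pi_t(s_t)$. Following Hajiabolhassan and Ortner (2023), it is charged whenever this policy falls short.

**Definition 2.1 (Regret).** The satisficing regret and the ordinary regret are
$$\mathrm{Sat}=\mathbb E\sum_{t=0}^\infty(\sigma-\rho^{\pi_t})^+,\qquad \mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t<T}R_t .$$
The *margin* is $\Delta_+=\rho^*-\sigma$. The *gap* is $\Delta_-=\min\{\sigma-\rho^\pi:\rho^\pi<\sigma\}$, with $\Delta_-=1$ if no policy falls short.

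Evaluating $\pi_t$ from the current state instead of the worst state can only decrease $\mathrm{Sat}$. All results below hold under both conventions.

### 2.3 The Need for Per-State Guarantees

Consider two states $x,y$. The action *move* switches state and pays nothing. At $x$, the action *stay* pays one and slips to $y$ with probability $p$. At $y$, it pays nothing and remains at $y$. The diameter is one.

The policy that always stays has gain zero. Yet from $x$ it collects full reward for about $1/p$ steps. A learner that adopts it with probability $\delta$ and waits for rewards to deteriorate pays about $\sigma\delta/p$, which is unbounded as $p\to0$. A bound in terms of $D$ therefore needs control of every state, even on the rare event that the learner's estimates are wrong.

### 2.4 Thresholding Reformulation

For a potential $h$, define the *index*
$$I_h(s,a)=r(s,a)+\partial h(s,a).$$
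If rewards depend only on the state and $h$ is the reward function, this is the contextual reward $\phi$ of Xu et al. (2025). For any $h$ and any integrable stopping time $\tau$,
$$\Big|\mathbb E\sum_{t<\tau}\big(r-I_h\big)(s_t,a_t)\Big|\le\operatorname{sp}h,\qquad \rho^\pi=\min_\mu\sum_s\mu(s)I_h(s,\pi(s)), \tag{2}$$
where $\mu$ ranges over the stationary distributions of $\pi$.

Thus, given $h$, we may treat the state as a context and choose any action whose index clears a threshold. A policy that does so in every state has gain at least that threshold, however slowly it mixes.

## 3 Optimality of the Thresholding Reduction

By (1), the potential $h^*$ makes the threshold $\rho^*$ attainable in every state. The next theorem shows that lowering the threshold slightly also rules out the slow leaks of Sec. 2.3.

**Theorem 3.1 (Anchoring).** *Consider an MDP with nonnegative mean rewards, diameter at most $B$ and optimal gain $\theta\le1$. For every $\epsilon\in(0,1]$ there are a policy $\pi$, a state $z$ and a potential $h$ with $\operatorname{sp}h\le4B$ such that:*

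1. *$I_h(s,\pi(s))\ge\theta-\epsilon$ for every $s$;*
2. *under $\pi$, the expected time to hit $z$ is at most $3BS/\epsilon$ from every state.*

*They can be computed by linear programming.*

We call $z$ the *anchor*. Property 2 can be checked by direct trial, without trusting any estimate.

**Theorem 3.1 Proof Sketch.** There are two steps. 1) We take $z$ to be a state that an optimal policy occupies at least a $1/S$ fraction of the time. 2) We solve the shortest-path problem to $z$ with costs $\Gamma+\epsilon/S$. The constant part of the cost forces a quick return, while one cycle of the optimal policy costs at most $\epsilon$. Appendix B gives the proof.

## 4 Learning with Anchored Thresholds

**Anchored Thresholding Algorithm.** Algorithm 1 runs in rounds of increasing accuracy. It uses one of two thresholds: the *margin rule* $\gamma=\sigma+\epsilon$ or the *exact rule* $\gamma=\sigma$. The instruction "travel" calls the optimistic navigator of Appendix C.1, which is restarted in each round and whose steps are not recorded. The constant $c_0$ is universal and is fixed in Lemma C.2.

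> **Algorithm 1: Anchored Thresholding**
>
> For rounds $j=0,1,\dots$, discard all data and set
> $$\epsilon=\epsilon_j=\frac{2^{-j}}{100S^2},\qquad W=(SA/\epsilon)^{c_0},\qquad L=\lceil20\ln W\rceil,\qquad m=L/\epsilon .$$
>
> 1. **Sample.** For each $(s,a)$, repeat $m$ times: travel to $s$, play $a$, and record the outcome. Let $\hat D$ be the diameter of the empirical model. If $\hat D>1/(32S\epsilon)$, end the round. Otherwise set $B=\lceil16\hat D\rceil$.
> 2. **Plan.** From the records, compute the counts $N$, the estimates $\hat r,\hat P$, and $\kappa=m/N\le1$. If $\hat P$ has diameter above $B$, end the round. Let $\hat\rho$ be the optimal gain of $(\hat r+B\kappa,\hat P)$. Obtain $(\pi,z,h)$ by applying Theorem 3.1 to $\big((\hat r+B\kappa)/\max\{1,\hat\rho\},\hat P\big)$.
> 3. **Audit.** Let $n_0$ be the least power of two that is at least $B/\epsilon$. For $n=1,2,4,\dots,n_0$, and within each $n$ for each state $s$, repeat the following *rollout*: travel to $s$, run $\pi$ for $n$ steps, and record them. A rollout is *heavy* if $\sum\kappa(s_t,a_t)\ge1$, and *light* otherwise. After $L$ consecutive light rollouts, $(n,s)$ is *cleared*. As soon as some pair has $2N(s,a)$ records, abandon the audit and return to Step 2.
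> 4. **Check returns.** For each $s\ne z$, do the following twice: travel to $s$ and run $\pi$ until it hits $z$. If $z$ is not hit within $n_1=26BSL/\epsilon$ steps, end the round.
> 5. **Commit.** Put $G=1200BS$ and $n_2=BSA/\epsilon^2$. Run $\pi$, counting time from zero. End the round at the first $t\ge n_2$ with
> $$\sum_{i<t}(\gamma-R_i)>5\sqrt{Gt(L+2\ln t)} .$$

The values $N$ and $\kappa$ stay fixed between executions of Step 2. The audit doubles the rollout length only after every starting state has shown little uncertainty at the current length. It measures uncertainty through the known quantity $\kappa$, so a logarithmic number of light rollouts suffices to clear a state.

### 4.1 Theoretical Guarantee

The first lemma says that each planned policy clears a threshold in the true MDP, up to an error that depends only on the count of the pair being played.

**Lemma 4.1 (Per-State Threshold).** *In each round, with probability at least $1-W^{-7}$, the following holds whenever Step 2 produces a policy $\pi$. We have $4D\le B\le65D$, and there is a potential $g$ with $\operatorname{sp}g\le8B$ such that*
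$$I_g(s,\pi(s))\ge\rho^*-11\epsilon-8B\,\kappa(s,\pi(s))\qquad\text{for all }s .$$

The error term carries no factor of $S$, which is what makes the leading terms below optimal. Write $\Lambda=DS^2A(D+S)$. Throughout, $O(\cdot)$ hides only universal constants.

**Theorem 4.2 (Margin Rule).** *Run Algorithm 1 with $\gamma=\sigma+\epsilon$. If $\sigma<\rho^*$, then*
$$\mathrm{Sat}=O\Big(\Big(\frac{DSA}{\Delta_+}+\Lambda\Big)\ln^3\frac{DSA}{\Delta_+}\Big).$$
*If $\sigma\ge\rho^*$, then $\mathrm{Reg}_T=O\big((\sqrt{DSAT}+\Lambda)\ln^3(DSAT)\big)$ for every $T\ge1$.*

**Theorem 4.3 (Exact Rule).** *Run Algorithm 1 with $\gamma=\sigma$. If $\sigma\le\rho^*$, then*
$$\mathrm{Sat}=O\Big(\Big(\frac{DSA}{\Delta_-}+\Lambda\Big)\ln^3\frac{DSA}{\Delta_-}\Big).$$
*If $\sigma=\rho^*$, the same bound holds for $\sup_T\mathrm{Reg}_T$.*

The algorithm knows none of $D$, $\Delta_+$ and $\Delta_-$. When the level is out of reach, Theorem 4.2 retains the minimax rate $\sqrt{DSAT}$ in its leading term. The corresponding guarantee of Hajiabolhassan and Ortner (2023) is that of UCRL2.

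**Theorems 4.2 and 4.3 Proof Sketch.** The proof, in Appendix C, has three steps.

1. *Learning.* Once length $n/2$ is cleared, Lemma 4.1 gives $\rho^*-\rho^\pi=O(D/n)$. Every rollout therefore costs $O(D)$, and a round has $\tilde O(SA/\epsilon)$ rollouts.
2. *Committing.* A fully audited policy is $O(\epsilon)$-optimal and has bias span $O(DS)$. Once $\epsilon$ is small enough, it is kept forever with high probability.
3. *Recovering from errors.* Suppose the estimates are wrong, and from some state $\pi$ hits $z$ within $n_1$ steps with probability only $q$. Rejecting it may take time proportional to $1/q$, up to a logarithm. But it passes Step 4 with probability at most $q^2$, so its expected cost is bounded uniformly in $q$.

**Remark 4.4 (Which Rule to Use?).** The margin rule suits a target chosen with some slack, since policies just below $\sigma$ do not affect its bound. The exact rule is needed when the target may equal the optimum.

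## 5 Lower Bounds

**Theorem 5.1.** *There is a universal $c>0$ with the following property. Let $S\ge17$, $A\ge2$, $D\ge6\log_2S$ and $0<\Delta\le1/64$. For every learner, among MDPs with at most $S$ states, $A$ actions and diameter at most $D$:*

1. *at $\sigma=\frac12+\Delta$, some MDP has $\Delta_+=\Delta_-=\Delta$ and $\mathrm{Sat}\ge cDSA/\Delta$;*
2. *at $\sigma=\frac12+2\Delta$, some MDP has $\rho^*=\sigma$, $\Delta_-=2\Delta$ and $\sup_T\mathrm{Reg}_T\ge cDSA/\Delta$.*

The proof is in Appendix D. When $\Delta\le1/(S(D+S))$, the term $\Lambda$ is dominated, and the minimax regret is $\tilde\Theta(DSA/\Delta)$ in both regimes.

**Proposition 5.2 (The Two Guarantees Are Incompatible).** *Let $\sigma=\frac12$, and consider one state with two Bernoulli actions. Suppose a learner has $\mathrm{Sat}<\infty$ when the means are $(\frac12,\frac14)$. Then there is $c'>0$ such that $\mathrm{Sat}\ge c'/d$ for the means $(\frac12-d,\frac34)$ and all sufficiently small $d>0$.*

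The second family has margin $1/4$. Hence a learner with bounded regret at $\sigma=\rho^*$ has no bound in terms of $S,A,D,\Delta_+$ alone. The same example can be written with two alternating states.

**Discussions.** Per-state thresholds give the optimal leading term for satisficing in communicating MDPs, and they extend bounded regret to a known optimal gain. We do not know whether $\Lambda$ or the logarithmic factors can be removed, so the minimax regret for large $\Delta$ remains open. It is also open whether $\operatorname{sp}h^*$ can replace $D$ in the leading term. The numerical constants were chosen to simplify the proofs.

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bertsekas, D. P. and Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.*
- Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.
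- Bubeck, S., Perchet, V., and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.
- Burnetas, A. N. and Katehakis, M. N. (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*
- Feng, Q., Ma, T., and Zhu, R. (2025). Satisficing regret minimization in bandits. *ICLR*; extended version arXiv:2406.06802.
- Feng, Q., Ma, T., and Zhu, R. (2026). Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321.
- Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*
- Hajiabolhassan, H. and Ortner, R. (2023). Online regret bounds for satisficing in MDPs. *EWRL*.
- Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. *ALT*.
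- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Michel, T., Hajiabolhassan, H., and Ortner, R. (2023). Regret bounds for satisficing in multi-armed bandit problems. *TMLR*.
- Ng, A. Y., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Papini, M., Tirinzoni, A., Pacchiano, A., Restelli, M., Lazaric, A., and Pirotta, M. (2021). Reinforcement learning in linear MDPs: constant regret and representation selection. *NeurIPS*.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*
- Tarbouriech, J., Pirotta, M., Valko, M., and Lazaric, A. (2021). A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2003). Inequalities for the L1 deviation of the empirical distribution. HP Labs report.
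- Xu, J., Nazarov, I., Rastogi, A., Periáñez, Á., and Gan, K. (2025). From restless to contextual: a thresholding bandit reformulation for finite-horizon improvement. arXiv:2502.05145.
- Zhang, Y., Zhu, R., and Xie, Q. (2026). On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514.
- Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

# Appendix

## A Counter Example for Combining the Two Rules

We prove Proposition 5.2. Under $(\frac12,\frac14)$, the second action is played finitely often in expectation. Choose $n$ so that it is played at most $n$ times with probability at least $1/2$.

Let $T=\lfloor d^{-2}\rfloor$ with $d\le1/4$. Let $E$ be the event that the second action is played at most $n$ times in the first $T$ steps. It is determined by the learner's randomness, the first $T$ rewards of action one and the first $n$ rewards of action two.

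Write $\mathbb P_d$ for the law under $(\frac12-d,\frac34)$. Changing the second mean from $\frac14$ to $\frac34$ multiplies the likelihood of each of its rewards by at least $\frac13$. Hence $\mathbb P_0(E)\ge3^{-n}/2$. By Cauchy–Schwarz,
$$\mathbb P_0(E)^2\le\mathbb P_d(E)\,(1-4d^2)^{-T}\le e^8\,\mathbb P_d(E).$$
On $E$ the satisficing regret under $\mathbb P_d$ is at least $d(T-n)$. Therefore $\mathrm{Sat}\ge\frac14e^{-8}9^{-n}d(T-n)$, which is at least $c'/d$ for small $d$. ∎

## B Technical Details in Section 3

**Proof of Theorem 3.1.** Take $h^*,\pi^*,\Gamma$ as in (1) for the given MDP. The span bound in Sec. 2.1 used only $r\ge0$, so $\operatorname{sp}h^*\le B$. In a recurrent class of $\pi^*$, choose $z$ with stationary mass at least $1/S$. Its expected return time under $\pi^*$ is at most $S$.

Put $\beta=\epsilon/S$. Let $J(s)\ge0$ be the least expected cost of hitting $z$ from $s$ with step costs $\beta+\Gamma>0$, so that $J(z)=0$. Along a fastest route,
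$$J(s)\le\mathbb E\sum(\beta+\theta-r-\partial h^*)\le2B+\operatorname{sp}h^*\le3B .$$

At every state, including $z$, let $\pi(s)$ minimize $\beta+\Gamma(s,a)+P_{s,a}J$. For $s\ne z$, the shortest-path Bellman equation (Bertsekas and Tsitsiklis, 1991) says that the minimum is $J(s)$. At $z$, the minimum is at most the cost of one cycle of $\pi^*$, which is at most $\beta S=\epsilon$. Thus, along $\pi$,
$$\beta+\Gamma+\partial J=0\ \text{ off }z,\qquad \beta+\Gamma+\partial J\le\epsilon\ \text{ at }z .$$

Set $h=h^*-J$. Then $\operatorname{sp}h\le4B$, and $I_h=\theta-\Gamma-\partial J\ge\theta-\epsilon$ along $\pi$. Also $\partial J\le-\beta$ off $z$, so the expected hitting time is at most $3B/\beta$. Both $h^*$ and $J$ are computable by the standard linear programs. ∎

## C Technical Details in Section 4

### C.1 The Navigator

The navigator keeps its own counts $N$, estimates $\hat P$ and step counter $t$. It works in *legs*. At the start of a leg, it calls a distribution $p$ *admissible* for $(s,a)$ if
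$$\|p-\hat P_{s,a}\|_1\le\omega(s,a):=\sqrt{\frac{16S\ln(A(t+2))}{\max\{1,N(s,a)\}}} .$$
For an unvisited pair, every $p$ is admissible.

It chooses actions and admissible distributions that minimize the expected time $v(s)$ to reach the target from each $s$. This is a shortest-path problem with finitely many extreme choices. It is feasible because $\omega>0$ allows positive mass on the target. The navigator follows the resulting policy until it reaches the target or has played some pair $\max\{1,N(s,a)\}$ more times.

**Lemma C.1.** *Serving at most $K$ adaptively chosen requests takes $O(DK+D^2S^2A\ln(DSA))$ steps in expectation.*

*Proof.* With $N$ samples, $\mathbb P(\|\hat P_{s,a}-P_{s,a}\|_1\ge x)\le2^Se^{-Nx^2/2}$ (Weissman et al., 2003). By a union bound over pairs and $N\le t$, the true model is inadmissible at counter $t$ with probability at most $(t+2)^{-3}$. A leg that starts at $t$ has at most $t+SA$ steps. Such legs therefore contribute $O(SA)$ expected steps in total.

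In every other leg, $0\le v\le D$, and each step satisfies
$$1=v(s)-pv\le-\partial v(s,a)+D\,\omega(s,a).$$
The terms $-\partial v$ sum to at most $D$ in expectation over the leg.

Let $X$ be the total number of steps, truncated at an arbitrary finite value, and put $\ell=\ln(A(X+2))$. There are at most $K+O(SA\ell)$ legs. Positive counts at most double within a leg, so $\sum\omega=O(S\sqrt{AX\ell})$. Hence $D\sum\omega\le X/2+O(D^2S^2A\ell)$. Taking expectations and using Jensen's inequality,
$$\mathbb EX\le2DK+O\big(D^2S^2A\ln(A(\mathbb EX+2))\big).$$
Solve for $\mathbb EX$ and remove the truncation. ∎

### C.2 The Size of a Round and Its Faults

Fix a round and condition on its past. Note that $B\le1/\epsilon$ whenever $B$ is defined.

**Lemma C.2.** *For a large enough universal $c_0$, a round always has $O(L^3SA/\epsilon)$ rollouts and travel requests. It has at most $W$ non-travel steps before Step 5. Moreover, $L$, $\epsilon^{-2}$, $G$, $2n_1$, $n_2$ and $2SA(S+3)$ are at most $W$.*

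*Proof.* Let $X$ be the number of records at any moment after Step 1. Between two plans, a pair with count $N$ receives $\nu\le N$ new records, and $\nu/N\le\log_2(1+\nu/N)$. The sum of $\kappa$ over all audit steps is therefore at most $mSA\log_2X$. This bounds the number of heavy rollouts.

There are at most $1+SA\log_2X$ plans. Each clears at most $S\log_2(4/\epsilon^2)=O(1/\epsilon)$ pairs $(n,s)$. Within any $L$ consecutive rollouts there is a heavy rollout, a clearing or a new plan. So there are $O(L^2SA\epsilon^{-1}\ln X)$ rollouts.

Each rollout has at most $2/\epsilon^2$ steps. Hence $X=O(L^2SA\epsilon^{-3}\ln X)$, which gives $X=O(L^4S^2A^2\epsilon^{-6})$. Step 4 adds at most $2Sn_1$ non-travel steps. All these quantities are bounded by fixed polynomials in $L$ and $SA/\epsilon$, so they are at most $W$ for large $c_0$. Finally, $\ln X\le L$, and Steps 1 and 4 make at most $mSA+2S$ requests. ∎

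Suppress the pair $(s,a)$ from the notation. Write $\operatorname{Var}f$ for the variance of $f$ under $P_{s,a}$, and $\hat\partial$ for the drift under $\hat P$. Note that $L/N=\epsilon\kappa$. Put $f^*=h^*+(\epsilon/D)(h^*)^2$.

An empirical model is *accurate* if, at every pair,
$$|\hat r-r|\le\sqrt{\epsilon\kappa},\qquad|(\hat P-P)f|\le\sqrt{\epsilon\kappa\operatorname{Var}f}+\epsilon\kappa\operatorname{sp}f \tag{3}$$
for $f=h^*$, for $f=f^*$, and for the indicator of each state. Multiply the inequality for the indicator of $s'$ by $|f(s')-Pf|$, sum over $s'$, and apply Cauchy–Schwarz. This shows that an accurate model satisfies, for *every* $f$ and every positive $V\ge\operatorname{sp}f$,
$$|(\hat P-P)f|\le\sqrt{S\epsilon\kappa\operatorname{Var}f}+S\epsilon\kappa V\le\frac{\operatorname{Var}f}{4V}+2S\epsilon V\kappa . \tag{4}$$

A *fault* occurs in either of two cases:

- Step 1 or Step 2 computes an inaccurate model.
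- A pair $(n,s)$ is cleared although a full rollout of length $n$ from $s$ is heavy with probability above $1/2$.

For a fixed MDP, the history up to any time determines whether a fault has occurred by then.

The records of each pair may be taken from an i.i.d. sequence drawn in advance. By the Hoeffding and Bernstein inequalities, each inequality in (3) fails at a given count with probability at most $2e^{-L/2}$. There are at most $SA(S+3)W$ of them. Each of the at most $W$ rollouts starts a wrongful clearing with probability at most $2^{-L}$. Hence
$$\mathbb P(\text{fault})\le W^{-8}+W2^{-L}\le W^{-7}. \tag{5}$$

### C.3 Proof of Lemma 4.1

We prove the conclusion for every plan made before a fault. The main tool is the identity
$$\partial(f^2)=\operatorname{Var}f+(\partial f)^2+2f(s)\,\partial f\ \ge\ \operatorname{Var}f+2f(s)\,\partial f. \tag{6}$$

**Lemma C.3.** *Let the model be accurate, let $0\le v\le V$, and put $w=v-v^2/(4V)\in[0,V]$. At any pair, $\partial v\le-1$ implies $\hat\partial w\le-\frac12+2S\epsilon V\kappa$. Likewise, $\hat\partial v\le-1$ implies $\partial w\le-\frac12+2S\epsilon V\kappa$.*

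*Proof.* Let $\xi=\operatorname{Var}v/(4V)+2S\epsilon V\kappa$. Since $w$ is a 1-Lipschitz function of $v$, (4) bounds both $|(\hat P-P)v|$ and $|(\hat P-P)w|$ by $\xi$. By (6),
$$\partial w\le\lambda\,\partial v-\frac{\operatorname{Var}v}{4V},\qquad\lambda=1-\frac{v(s)}{2V}\in[\tfrac12,1].$$
In the first case use $\hat\partial w\le\partial w+\xi$. In the second use $\partial v\le-1+\xi$. ∎

**Step 1: diameters.** Apply Lemma C.3 to optimal hitting times. If either the true or the empirical diameter is some $V\le1/(8S\epsilon)$, then $w$ has drift at most $-1/4$ off the target in the other model. The other diameter is then at most $4V$.

Consequently, the algorithm passes its sampling step whenever $D\le1/(128S\epsilon)$. Whenever it passes, $D/4\le\hat D\le4D$, so $4D\le B\le65D$. In that case we also have $D\le1/(8S\epsilon)$. Every later accurate model therefore has diameter at most $4D\le B$, and planning does not end the round.

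**Step 2: optimism.** Along $\pi^*$ we have $\partial h^*=\rho^*-r\ge-1$. By (6),
$$r+\partial f^*\ge\rho^*-2\epsilon+\frac\epsilon D\operatorname{Var}h^* .$$
Since $f^*$ is a 2-Lipschitz function of $h^*$, (3) gives
$$|(\hat P-P)f^*|\le\frac\epsilon D\operatorname{Var}h^*+2D\kappa,\qquad|\hat r-r|\le\frac{\epsilon+\kappa}2 .$$
Thus $\hat r+B\kappa+\hat\partial f^*\ge\rho^*-3\epsilon$ along $\pi^*$. Applying (2) in the empirical model gives $\min\{1,\hat\rho\}\ge\rho^*-3\epsilon$. Rescaling only decreases the rewards, so Theorem 3.1 yields
$$\hat r+B\kappa+\hat\partial h\ge\rho^*-4\epsilon\quad\text{along }\pi. \tag{7}$$

**Step 3: return to the true model.** Put $Y=5B$. Let $y$ be $h-h^*$, shifted so that $0\le y\le Y$. By (3) for $h^*$ and (4) for $y$,
$$|(\hat P-P)h^*|\le\frac{\epsilon}{4D}\operatorname{Var}h^*+B\kappa,\qquad|(\hat P-P)y|\le\frac{\operatorname{Var}y}{4Y}+B\kappa .$$
The second bound uses $10S\epsilon\le1$. Since $\partial y=\Gamma+(r+\partial h-\rho^*)$, inequality (7) gives, along $\pi$,
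$$\partial y\ge\Gamma-E,\qquad E:=5\epsilon+4B\kappa+\frac{\epsilon}{4D}\operatorname{Var}h^*+\frac{\operatorname{Var}y}{4Y}.$$

We remove the two variances with (6). Since $1+y(s)/Y\in[1,2]$ and $\Gamma,E\ge0$,
$$\partial\Big(y+\frac{y^2}{2Y}\Big)\ge\Gamma-2E+\frac{\operatorname{Var}y}{2Y}=\Gamma-10\epsilon-8B\kappa-\frac{\epsilon}{2D}\operatorname{Var}h^* .$$
Also $\partial(D-h^*)=\Gamma+r-\rho^*\ge-1$, so $\partial\big((D-h^*)^2\big)\ge\operatorname{Var}h^*-2D$. Define
$$g=h^*+y+\frac{y^2}{2Y}+\frac{\epsilon}{2D}(D-h^*)^2 .$$
Combining these two bounds with $r+\partial h^*=\rho^*-\Gamma$ gives $I_g\ge\rho^*-11\epsilon-8B\kappa$ along $\pi$. Finally, $\operatorname{sp}g\le2D+\frac32Y\le8B$. ∎

### C.4 What the Audit Guarantees

The *policy loss* of a step is $\rho^*-\rho^{\pi_t}$, and its *reward loss* is $\rho^*-r(s_t,a_t)$. Both are at most one. A *bias* of $\pi$ is a function $b$ with $r+\partial b=\rho^\pi$ along $\pi$. If the hitting time $\tau_z$ is integrable from every state, then by the renewal-reward identity one such function is
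$$b(s)=\mathbb E_s\sum_{t<\tau_z}(r-\rho^\pi). \tag{8}$$

**Lemma C.4.** *Suppose no fault has occurred so far.*

1. *The next rollout has expected policy loss and expected reward loss at most $100B$, even if it is cut short at a stopping time.*
2. *If the audit is complete, then $\rho^\pi\ge\rho^*-43\epsilon$, $\max_s\mathbb E_s\tau_z\le13BS/\epsilon$ and $\operatorname{sp}b\le G$.*

*Proof.* Let $U_n=\max_s\mathbb E_s\sum_{t<n}\kappa$ under $\pi$. Suppose length $n$ is cleared at every state. Up to and including the step at which the running sum reaches one, that sum is below two. It reaches one with probability at most $1/2$, and the remainder then has conditional mean at most $U_n$. Hence $U_n\le2+U_n/2$, so $U_n\le4$. This is Khas'minskii's argument.

During the audit of length $n$, we thus have $U_n\le2U_{n/2}\le8$, or $U_1\le1$. By Lemma 4.1 and (2), the expected reward loss is at most $8B+11\epsilon n+8BU_n$. Every stationary average of $\kappa$ is at most $U_n/n$, so the policy loss is at most $11\epsilon n+8BU_n$. Since $\epsilon n\le2B$, part 1 follows.

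For part 2, $U_{n_0}\le4$ gives $\rho^*-\rho^\pi\le11\epsilon+32B/n_0\le43\epsilon$. Split time into blocks of length $n_0$. For any integrable stopping time $\tau$, this and Lemma 4.1 give
$$\mathbb E\sum_{t<\tau}\kappa\le4+\frac{4\epsilon}{B}\mathbb E\tau,\qquad\mathbb E\sum_{t<\tau}(\rho^*-r)\le40B+43\epsilon\,\mathbb E\tau. \tag{9}$$

Let $v$ be the expected hitting time of $z$ under $\pi$ in the empirical model. By Theorem 3.1, $v\le V:=3BS/\epsilon$. Lemma C.3 gives $\partial w\le-\frac12+6BS^2\kappa$ off $z$. For $\tau=\min\{\tau_z,k\}$, it follows from (9) that
$$\tfrac12\mathbb E\tau\le V+24BS^2+24S^2\epsilon\,\mathbb E\tau .$$
Since $S^2\epsilon\le1/100$, letting $k\to\infty$ gives $\mathbb E\tau_z\le4V+96BS^2\le13BS/\epsilon$.

By (8) and (9), $b\ge-40B-559BS$. By (1) and (2), $b(s)\le D+43\epsilon\,\mathbb E_s\tau_z\le D+559BS$. Hence $\operatorname{sp}b\le G$. ∎

### C.5 The Commit Test

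**Lemma C.5.** *Suppose $\pi$ has a bias of span at most $G'$, where $G'\ge G$ is an integer. Let $\tau$ be the duration of Step 5.*

1. *If $G'=G$ and $\rho^\pi\ge\gamma$, then $\mathbb P(\tau<\infty)\le2e^{-L}$.*
2. *If $d=\gamma-\rho^\pi>0$, then $\mathbb E\tau\le n_2+O\big(G'd^{-2}(L+\ln(G'/d))\big)$.*

*Proof.* We first show that, for $\ell\ge1$, $t\ge1$ and either sign,
$$\mathbb P\Big(\pm\sum_{i<t}(R_i-\rho^\pi)\ge5\sqrt{G't\ell}\Big)\le e^{-\ell}. \tag{10}$$
This is trivial for $t<G'$. Otherwise, group the martingale differences $R_i-\rho^\pi+b(s_{i+1})-b(s_i)$ into at most $2t/G'$ blocks of length at most $G'$. The bias telescopes, so each block sum has absolute value at most $2G'$. By Azuma's inequality, the total is at least $4\sqrt{G't\ell}$ with probability at most $e^{-\ell}$, and the same holds for its negative. The boundary term is at most $G'\le\sqrt{G't\ell}$. This proves (10).

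Put $\ell_t=L+2\ln t$. Summing (10) over $t$ with $\ell=\ell_t$ proves part 1.

For part 2, suppose $t\ge n_2$ and $t\ge100G'\ell_t/d^2$. Then $\tau>t$ implies $\sum_{i<t}(R_i-\rho^\pi)\ge5\sqrt{G't\ell_t}$, which has probability at most $t^{-2}$. Summing over $t$ gives the claim. ∎

### C.6 Proof of Theorems 4.2 and 4.3

By *cost* we mean the quantity being bounded: satisficing regret, or reward loss before a fixed time $T$. When $\sigma\le\rho^*$, the satisficing regret of a step is at most its policy loss. We bound the expected cost of one round given its past, and then sum over rounds.

**Before committing.** There are four contributions.

- Travel costs $O(L^3DSA/\epsilon+D^2S^2A\ln(DSA))$, by Lemmas C.1 and C.2.
- Sampling, and the rollouts begun before a fault, cost $O(L^3DSA/\epsilon)$, by Lemmas C.2 and C.4.
- Without a fault, the return checks cost $O(DS^2)$, by Lemma C.4 and (9).
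- Non-travel steps after a fault cost at most $W\cdot W^{-7}$, by Lemma C.2 and (5).

**The cost of a commitment.** Let $G'\ge G$ be an integer bound on the bias span. The satisficing regret of Step 5 is zero if $\rho^\pi\ge\sigma$, and $(\sigma-\rho^\pi)\mathbb E\tau$ otherwise. By (2), the reward loss is at most $G'$ if $\rho^\pi=\rho^*$, and at most $G'+(\rho^*-\rho^\pi)\mathbb E\tau$ otherwise.

In each case covered by the theorems, the cost is therefore at most $G'$, or at most $G'+x\,\mathbb E\tau$ with $0<x\le\rho^*-\rho^\pi$. In the latter case, $d=\gamma-\rho^\pi$ satisfies
$$d\ge\epsilon\ \text{ under the margin rule},\qquad d=x\ge\Delta_-\ \text{ under the exact rule}.$$

**Committing without a fault.** By Lemma C.4, we may take $G'=G=O(DS)$, and $x\le43\epsilon$. Lemma C.5 bounds the cost by $O(LDSA/\epsilon+F)$. Here $F=0$ under the margin rule, and
$$F=\frac{DS}{\Delta_-}\Big(L+\ln\frac{DS}{\Delta_-}\Big)$$
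under the exact rule.

**Committing after a fault.** Condition on the history at the end of the audit, and let $q=\min_{s\ne z}\mathbb P_s(\tau_z\le n_1)$. Step 4 is passed with probability at most $q^2$, so we may assume $q>0$. Then $\mathbb E_s\tau_z\le n_1/q$ for all $s$. By (8) and Lemma C.2, we may take $G'=\lceil W/q\rceil$.

By Lemma C.5, the cost of committing is $O(W^3q^{-2})$ under the margin rule, and $O\big(W^2q^{-2}\Delta_-^{-1}\ln(e/\Delta_-)\big)$ under the exact rule. Multiplying by $q^2$ and by (5) leaves $O(1+F)$.

Altogether, the expected cost of a round is
$$O\Big(\frac{L^3DSA}{\epsilon}+D^2S^2A\ln(DSA)+F\Big). \tag{11}$$

**The number of rounds.** First suppose that $\sigma<\rho^*$ under the margin rule, or $\sigma\le\rho^*$ under the exact rule. Let $\Delta$ be $\Delta_+$ or $\Delta_-$, respectively. Let $j^*$ be the first index with
$$\epsilon_j\le\min\Big\{\frac1{128SD},\frac\Delta{44}\Big\},\qquad\text{so that}\qquad\frac1{\epsilon_{j^*}}=O\Big(S^2+SD+\frac1\Delta\Big).$$

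A round $j\ge j^*$ without a fault completes its audit, and $\rho^\pi\ge\rho^*-43\epsilon$. Under the margin rule, this gives $\rho^\pi\ge\sigma+\epsilon$. Under the exact rule, it gives $\rho^\pi>\sigma-\Delta_-$, and hence $\rho^\pi\ge\sigma$. In both cases $\rho^\pi\ge\gamma$.

By Lemma C.4 and Markov's inequality on $L$ successive blocks, each return check fails with probability at most $2^{-L}$. The round therefore lasts forever with probability at least
$$1-W^{-7}-2S\,2^{-L}-2e^{-L}\ge\tfrac78 .$$
So round $j^*+i$ is reached with probability at most $8^{-i}$. Since $1/\epsilon$ doubles and $L$ grows by $O(1)$ per round, summing (11) proves Theorem 4.3 and the first part of Theorem 4.2.

Finally, let $\sigma\ge\rho^*$ under the margin rule. Let $j^*$ be the first index with $\epsilon_j\le\min\{1/(128SD),\sqrt{DSA/T}\}$. Each round $j\ge j^*$ reaches Step 5 with probability at least $7/8$, and then lasts at least $n_2\ge T$ steps. So round $j^*+i$ begins before time $T$ with probability at most $8^{-i}$. Summing (11) completes the proof. ∎

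## D Technical Details in Section 5

**Proof of Theorem 5.1.** We use the tree construction of Lattimore and Szepesvári (2020, Chapter 38).

**The instances.** Put $k=\lfloor\log_2(S-1)\rfloor-1$ and $M=D/6\ge k+1$. The states are the nodes of a complete binary tree of depth $k$, together with $s_+$ and $s_-$. Rewards are $\frac12$ in the tree, $1$ at $s_+$ and $0$ at $s_-$.

At an internal node, the first action moves left and all others move right. From $s_\pm$, every action returns to the root with probability $1/M$ and otherwise stays.

Call the $K=2^kA\ge\max\{16,SA/4\}$ leaf–action pairs *arms*. In instance $0$, every arm leads to $s_+$ or $s_-$ with equal probability. In instance $i\in\{1,\dots,K\}$, arm $i$ instead leads to $s_+$ with probability $\frac12+\alpha$, where
$$\alpha=\frac{2\Delta(M+k+1)}{M}\le4\Delta\le\frac1{16}.$$

The diameter is at most $3(M+k+1)\le D$. Each policy selects one arm from the root. In instance $i$, its gain from every state is $\frac12+2\Delta$ if it selects arm $i$, and $\frac12$ otherwise. The margins and gaps are therefore as stated.

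**Indistinguishability.** Let $T=\lfloor MK/(2048\alpha^2)\rfloor$ and $\lambda=T/M\ge1$. Then $\sqrt{2\alpha^2\lambda/K}\le1/32$. Let $N_i$ count the plays of arm $i$ before time $T$, and let $Z=\sum_iN_i$.

The lengths of the sojourns in $s_\pm$ are i.i.d. and can be drawn in advance, independently of everything else. They determine $Z$, which is stochastically dominated by $1+\mathrm{Bin}(T,1/M)$. Hence
$$\mathbb EZ\le2\lambda,\qquad\mathbb EZ^{3/2}\le(5\lambda^2)^{3/4}\le4\lambda^{3/2}.$$

Condition on these lengths. The relative entropy between the first $T$ steps of instance $0$ and of instance $i$ is at most $4\alpha^2$ times the conditional mean of $N_i$ in instance $0$. By Pinsker's and Jensen's inequalities, the conditional total variation distance, averaged over $i$, is at most $\sqrt{2\alpha^2Z/K}$.

**Part 1.** For each $t<T$,
$$\frac1K\sum_i\mathbb P_i(\pi_t\text{ selects arm }i)\le\frac1K+\mathbb E\sqrt{2\alpha^2Z/K}\le\frac12 .$$
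So some instance has $\mathrm{Sat}\ge\Delta T/2$.

**Part 2.** Since $0\le N_i\le Z$,
$$\frac1K\sum_i\mathbb E_iN_i\le\frac{\mathbb EZ}{K}+\sqrt{\frac{2\alpha^2}{K}}\,\mathbb EZ^{3/2}\le\frac\lambda4 .$$
In instance $i$, a play of arm $i$ adds at most $\alpha M$ to the expectation of $\sum_{t<T}(R_t-\frac12)$, and a play of any other arm adds zero. So some instance has
$$\mathrm{Reg}_T\ge2\Delta T-\frac{\alpha T}4\ge\Delta T .$$

In both parts, $\Delta T=\Omega(DSA/\Delta)$. ∎
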